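# When Does Sharing a Prefix Make Independent Outcomes Cheaper?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning candidates that continue one sampled prefix cost fewer tokens than independent candidates, but their successes are correlated. We ask whether the correlation can be removed exactly while part of the saving is kept. A sampler is *exact* if, under every policy, the $n$ correctness outcomes it returns have the joint law of $n$ independent candidates. We study candidates of fixed length with success probability $0<\mu<1$, and samplers that decide from outcomes alone. Suppose the first $m$ tokens form a fraction $s(m)$ of a candidate and explain a fraction $\rho(m)$ of its success variance. **For $n\ge3$, some exact sampler with one level of branching uses fewer expected tokens than independent sampling if and only if $\rho(m)<2s(m)-1$ at some position.** Given the position, the sampler that achieves this needs no knowledge of the policy. It retries a stored success or a stored failure with equal probability and returns the new outcome only if it differs from the old one. No exact sampler saves more than the fraction $\min(\mu,1-\mu)$, and this bound is sharp. Multi-level trees can save tokens when the criterion fails everywhere, but **no tree saves any if $\rho(m)\ge(3s(m)-1)/2$ at every position**.

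## 1 Introduction

Many uses of repeated sampling assume that the outcomes are independent. The usual pass@$k$ estimator (Chen et al., 2021), exact binomial intervals and filters on the number of correct candidates are all calibrated under this assumption. Prefix sharing lowers the price of a candidate and violates the assumption. Each continuation still succeeds with the right probability, but continuations of one prefix tend to succeed together.

Anonymous (2027) weigh this dependence against the saving, using the share $s$ of generation in the prefix and the share $\rho$ of success variance that it explains. At an equal expected budget, a shared pair improves coverage when $\rho<s$, and it improves the sample mean when $\rho<s/(2-s)$. Each comparison keeps the dependence and evaluates one statistic. We ask: **can shared prefixes produce outcomes that are exactly independent, for fewer tokens than independent sampling?** Such outcomes could replace independent ones in every statistic at once.

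A correction for dependence would seem to require the success probability and the correlation, and both are unknown. It needs neither. A failure followed by a success on one prefix is exactly as likely as a success followed by a failure, and this symmetry turns a change of outcome into a new independent sample. For candidates of fixed length and samplers that decide from outcomes alone, we prove the following. Appendix B relates these results to earlier work.

- **With one level of branching, independence can be made cheaper exactly when $\rho<2s-1$.** A simple rule, the flip sampler, saves tokens under this condition for every $n\ge3$. If the condition fails at every position, no single-level sampler saves any, even one tuned to the question (Sections 2 and 3).
- **The flip sampler has the optimal long-run cost near the threshold.** At a fixed position, it is optimal in an explicit range of parameters beyond the threshold. Over all positions and samplers, the saving is at most $\min(\mu,1-\mu)$, and this bound is sharp (Section 4).
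- **Trees move the threshold by a bounded amount.** Two levels of branching can succeed where one fails, but no adaptive tree saves tokens if $1-\rho\le\frac32(1-s)$ at every position (Section 5).
- **Independent final answers need longer prefixes.** With $K$ possible answers and one branch position, a saving is possible on some question exactly when $s>1-1/K$ (Section 6).

## 2 Exact Sampling at a Lower Budget

**Conditional success.** Fix a question, a generation policy and a verifier. Every complete candidate has $T$ tokens and an outcome $Z\in\{0,1\}$, and $\mu=\Pr(Z=1)$. Let $V_m$ be the probability of success given the first $m$ tokens. For $1\le m<T$ and $0<\mu<1$, we use the two fractions of Anonymous (2027) and the ratio of their complements:

$$
s(m)=\frac mT,\qquad \rho(m)=\frac{\operatorname{Var}(V_m)}{\mu(1-\mu)},\qquad \kappa(m)=\frac{1-\rho(m)}{1-s(m)} .
\tag{1}
$$

Since $V_m$ is a martingale, $\rho(m)$ is nondecreasing, and

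$$
\mathbb E[V_m(1-V_m)]=\mu(1-\mu)\big(1-\rho(m)\big).
\tag{2}
$$

We write $\kappa$ for the maximum of $\kappa(m)$ over a given nonempty set of allowed branch positions.

**Samplers.** A sampler has two ways to generate.

- A *fresh candidate* starts from the question and costs $1$.
- A *retry* keeps the first $m$ tokens of an earlier candidate, for an allowed $m$, and draws a new continuation from the same policy. It costs $1-s(m)$.

A *family* is a fresh candidate together with all retries descended from it. The sampler chooses each step from the outcomes seen so far and its own randomness. It is *single-level* if all retries within a family use one position, which may differ between families.

**Exactness.** A sampler is **exact** if, for every policy and verifier, it halts almost surely and returns $n$ independent Bernoulli($\mu$) bits. Independent sampling is exact and costs $n$. A sampler may be tuned to be cheap on one question, but it must remain exact on all others. Statements about cost assume $0<\mu<1$.

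**The flip sampler.** Fix a position $m$. Keep one pile of successful candidates and one pile of failed candidates, both initially empty. Repeat the following until $n$ bits have been returned.

1. If a pile is empty, draw a fresh candidate, return its outcome, and add it to the matching pile.
2. Otherwise choose a pile by a fair coin, remove its oldest candidate, and retry it at $m$. If the outcome changes, return the new outcome. If it does not, return nothing.

**Proposition 1** (flip sampler). *The flip sampler is exact. If $R$ is its number of retries, its expected cost is*

$$
n-\tfrac12\big(2s(m)-1-\rho(m)\big)\,\mathbb E[R],
\tag{3}
$$

*and $\mathbb E[R]\ge2\mu(1-\mu)$ for $n\ge3$.*

By Equation (2), a retried failure succeeds with probability $\mu(1-\rho)$, and a retried success fails with probability $(1-\mu)(1-\rho)$. The unknown factor $1-\rho$ is common to both. Given that the outcome changes, the new outcome is therefore a success with probability $\mu$, whatever was returned before. One such outcome takes $2/(1-\rho)$ retries on average and costs $2/\kappa(m)$.

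Each returned bit is the outcome of a distinct generated candidate. The guarantee concerns these outcomes; the texts remain dependent.

## 3 What Independence Costs

The flip sampler discards every retry that repeats its outcome, and it retries a prefix only once. Another sampler could retry many times and compute its bits from the whole record. The next lemma limits what any such computation can return.

**Lemma 1** (witnesses). *Almost surely, an exact sampler returns at most as many ones as there are families containing a success, and at most as many zeros as there are families containing a failure.*

The reason is that any observed record could also have come from a policy whose first token almost always forces failure. Under that policy, several successes in one family reflect a single rare event, and returning two of them would make pairs of successes too frequent.

A family thus supports two returned bits only if it contains both outcomes. To return more bits than it has families, a sampler must pay both to turn failures into successes and to turn successes into failures.

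**Theorem 1** (when independence is cheaper). *Let $n\ge3$ and $0<\mu<1$. Some exact single-level sampler has expected cost below $n$ if and only if*

$$
\rho(m)<2s(m)-1
\tag{4}
$$

*at some allowed position $m$, that is, if and only if $\kappa>2$.*

Proposition 1 gives sufficiency. For necessity (Appendix A), the first retry of a prefix is the one most likely to change its outcome. Each direction of change therefore costs at least $1/\kappa$ per additional bit.

**Three criteria.** Since $2s-1<s/(2-s)<s$, exact independence asks more of a prefix than estimating a mean from pairs does, and that in turn asks more than coverage. In particular, the prefix must contain more than half of the candidate, even if it explains no variance.

**Scope.** The saving is in expected tokens. By Lemma 1, a run in which every candidate fails must contain at least $n$ families, so no exact sampler works under a hard budget below $n$. Fixed length enters only the cost accounting, and the flip sampler remains exact when lengths vary. Our lower bounds do not cover approximate independence, or samplers that read the text or the token probabilities.

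## 4 Larger Candidate Sets

For large $n$, the flip sampler is limited by its supply of the rarer outcome, which has probability $\mu_*=\min(\mu,1-\mu)$. To do better, a sampler must retry some of those prefixes again.

Fix a position $m$ with $\rho(m)<1$. Let $g_k$ be the probability that a further continuation changes the outcome, given that $k$ continuations of one prefix all had the rarer outcome (either outcome if $\mu=\frac12$). Put $\gamma=g_1/g_2\ge1$.

**Theorem 2** (cost per independent outcome). *Let $m$ be the only allowed position, and suppose $\kappa>2$. As $n\to\infty$, the expected cost per outcome of the flip sampler tends to*

$$
c_*=\frac{1+2\mu_*\big(1-s(m)\big)}{1+\mu_*\big(1-\rho(m)\big)} .
\tag{5}
$$

*For every $n$, an exact sampler that retries each family at most once has expected cost at least $nc_*$. The same bound holds for every exact sampler if*

$$
\kappa\le2+(\gamma-1)\big(1+\mu_*(1-\rho(m))\big).
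\tag{6}
$$

For example, $\mu=0.5$, $s=0.9$ and $\rho=0.2$ give $c_*=11/14$, a saving of 21%. If $V_m$ has a Beta distribution, one of the models fitted by Anonymous (2027), then $\gamma=1+\rho(m)$. Condition (6) then includes the range $2<\kappa\le2+\rho(m)$.

**Proposition 2** (largest saving). *Every exact sampler, with any allowed positions and any number of levels, has expected cost at least $n(1-\mu_*)$. For every $\mu\in(0,1)$ and $\varepsilon>0$, there is a question with success probability $\mu$ on which an exact single-level sampler has expected cost at most $n(1-\mu_*+\varepsilon)$ for all large $n$.*

Exact sharing can therefore save at most half of the tokens, and it can approach one half only when $\mu$ is close to $\frac12$.

## 5 Several Branch Positions

A retry at an early position gives information about the prefix, which can make a retry at a later position more productive. The restriction to one level in Theorem 1 is therefore needed.

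**Proposition 3** (two levels). *There is a question with two allowed positions and $\kappa<2$ on which an exact sampler has expected cost below $n$ for every $n\ge3$.*

The advantage stays bounded however many levels are added.

**Theorem 3** (adaptive trees). *Let $0<\mu<1$, and allow any set of positions. If*

$$
\kappa\le\tfrac74-\mu(1-\mu),
\tag{7}
$$

*then every exact sampler has expected cost at least $n$, for every $n$. In particular, this holds if $\rho(m)\ge(3s(m)-1)/2$ at every allowed position.*

In a tree, the chance that the next retry changes the outcome can rise after repeated failures, so the argument for Theorem 1 does not apply. Appendix A instead bounds the probability that a whole tree fails, using only $\mu$ and the values of $\rho$ at its forks. It then shows that, per additional bit, the two directions of change cost at least $\frac34/\kappa$ and $(1-\mu(1-\mu))/\kappa$.

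## 6 Final Answers and Selected Prefixes

**Final answers.** Voting uses the answers themselves. Suppose that the outcome is one of $K\ge2$ possible answers, and that an exact sampler must return $n$ independent answers with the policy's answer distribution.

**Proposition 4** (several answers). *Let $m$ be the only allowed position, and let $n\ge K+1$. There is a question on which an exact sampler has expected cost below $n$ if and only if $s(m)>1-1/K$. On every question, the fraction saved is at most the smallest of the $K$ answer probabilities.*

**Selected prefixes.** A sampler that reads the text can skip retries that are unlikely to change the outcome. Fix a set $S$ of prefixes of length $m$, such as those a scorer regards as undecided. Modify the flip sampler so that a removed candidate is retried if its prefix lies in $S$ and is discarded otherwise.

**Proposition 5** (selected retries). *The modified sampler is exact for every $S$. For $n\ge3$, some choice of $S$ gives it expected cost below $n$ if and only if, with positive probability,*

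$$
V_m(1-V_m)>\big(1-s(m)\big)\big(\mu(1-V_m)+(1-\mu)V_m\big).
\tag{8}
$$

At $V_m=\mu$, Condition (8) reduces to $s(m)>\frac12$, whatever the value of $\rho(m)$. A good scorer can thus obtain a saving where outcomes alone cannot. A poor scorer can waste tokens, but it cannot bias the returned outcomes.

## 7 Conclusion

The dependence that a shared prefix creates among outcomes can be removed exactly, without knowing its strength. For candidates of fixed length, decisions from outcomes and one level of branching, the removal leaves a net saving precisely when $\rho<2s-1$.

The pooled four-prefix estimates of Anonymous (2027), which reach $s=0.54$, all have $\rho>s$. On a fixed-length question with such a profile, Theorem 3 rules out a saving at those positions. Any practical gain must then come from later positions or from selected prefixes, and we have measured neither.

Two quantities remain undetermined. One is the optimal cost per outcome outside Condition (6). The other is the largest constant that can replace the right side of Condition (7) for all $\mu$, which our results place in $[\frac32,2)$.

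## Reproducibility Statement

The paper reports no experiments. Appendix A proves every numbered statement.

## A Proofs

**Standing assumptions.** Write $\bar\mu=1-\mu$, $U_m=1-V_m$ and $r(m)=1-\rho(m)$. Each family has its own independent source of randomness.

A *run* lists the sampler's actions, the observed outcomes and the returned bits. Its probability is the product of the sampler's choice probabilities, which do not depend on the policy, and one factor per family for the outcomes observed in that family. Given the history, the families are therefore independent, and each is conditioned only on its own outcomes. In lower bounds we may assume that the expected cost is finite.

### A.1 Constructions

Our samplers for binary outcomes keep step 1 of the flip sampler and replace step 2 by a *round*. A round picks the pile of outcome $z$ with a fixed probability $p_z>0$ and removes its oldest candidate. It then applies to that candidate a fixed randomized procedure, which makes boundedly many retries and returns at most one bit.

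**Lemma 2** (rounds). *Suppose that under every policy with $0<\mu<1$ there is a number $G$ such that a round returns $1$ with probability $G/\bar\mu$ and $0$ with probability $G/\mu$. Let $A=G/(\mu\bar\mu)$, let $C$ be the expected cost of a round, and let $R$ be the number of rounds. Then:*

1. *The sampler is exact.*
2. *Its expected cost is $n-(A-C)\,\mathbb E[R]$, and $\mathbb E[R]\ge2\mu\bar\mu$ for $n\ge3$.*
3. *Its expected cost per outcome tends to $(1+\theta C)/(1+\theta A)$, where $\theta=\min(\mu/p_1,\bar\mu/p_0)$.*

*Proof.* Let $N$ count the fresh candidates. Then $R\le N\le n$, so the sampler halts. If $\mu\in\{0,1\}$, one pile stays empty and the sampler is independent sampling.

Otherwise, given the history, a stored candidate has the law of a fresh one conditioned on its outcome. Every round thus has the same conditional law. At every step, the conditional probabilities of returning $1$ and $0$ are in the ratio $\mu:\bar\mu$. Sum over all histories in which exactly the bits $y_1,\dots,y_{i-1}$ have been returned. This shows that the next bit is Bernoulli($\mu$) given these bits, which proves the first claim.

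A round returns a bit with probability $A$. Hence $n=\mathbb E[N]+A\,\mathbb E[R]$, while the expected cost is $\mathbb E[N]+C\,\mathbb E[R]$. For $n\ge3$, a round occurs whenever the first two outcomes differ. This proves the second claim.

For the third, run the sampler indefinitely. A fresh candidate is drawn only when a pile is empty, so the smaller pile always has size $0$ or $1$. By the strong law of large numbers, the pile sizes are $\mu N-p_1R+o(N)$ and $\bar\mu N-p_0R+o(N)$. Hence $R/N\to\theta$. The cost is $N+CR+o(N)$, and the number of returned bits is $N+AR+o(N)$. Their ratio is bounded because $R\le N$, so its expectation converges to the stated limit. □

*Proof of Proposition 1.* Two continuations of one prefix give the outcomes $(0,1)$ and $(1,0)$ each with probability $\mathbb E[U_mV_m]$. Lemma 2 applies with $G=\frac12\mathbb E[U_mV_m]$. By Equation (2), $A=r(m)/2$, and $C=1-s(m)$. □

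*Proof of Proposition 5.* Lemma 2 still applies, because a prefix is read only after it leaves its pile. Now $G=\frac12\mathbb E[U_mV_m\mathbf 1_S]$ and $C=\frac12(1-s(m))\,\mathbb E[(U_m/\bar\mu+V_m/\mu)\mathbf 1_S]$. Therefore

$$
2\mu\bar\mu\,(A-C)=\mathbb E\Big[\Big(U_mV_m-\big(1-s(m)\big)(\mu U_m+\bar\mu V_m)\Big)\mathbf 1_S\Big].
$$

This is positive for some $S$ exactly when Condition (8) holds with positive probability. □

*Proof of Proposition 3.* Take positions $a<b$. A round performs one of three procedures, each with probability $\frac13$. All retries apply to the removed candidate.

- Take a failure and retry it at $a$. If that fails, retry it at $b$. Return $1$ if either retry succeeds.
- Take a success and retry it at $a$. Return $0$ if the retry fails.
- Take a success and retry it at $b$. If that fails, retry it at $a$. Return $0$ if both retries fail.

Lemma 2 applies with $3G=\mathbb E[U_aV_a]+\mathbb E[U_aU_bV_b]$, and

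$$
3C=\big(2+\bar\mu\,r(b)\big)\big(1-s(a)\big)+\big(2-\mu\,r(a)\big)\big(1-s(b)\big).
$$

Consider a policy whose first token selects one of two cases. With probability $0.9$, token $a+1$ decides the outcome, with success probability $0.8$. With probability $0.1$, the last token decides it, with success probability $0.1$. All other tokens are deterministic. Then

$$
\mu=0.73,\qquad r(a)=\frac{0.153}{0.1971}>0.77,\qquad r(b)=\frac{0.009}{0.1971},\qquad 3A=r(a)+0.9\,r(b).
$$

For any rational $\kappa>1$, choose integers $1\le a<b<T$ with $1-s(a)=r(a)/\kappa$ and $1-s(b)=r(b)/\kappa$. Substitution gives $3\kappa C=2r(a)+2r(b)-0.46\,r(a)r(b)$, so

$$
3(2A-\kappa C)=r(b)\big(0.46\,r(a)-0.2\big)>0 .
$$

Thus $\kappa C/A$ is a number below $2$ that does not depend on $\kappa$. For $\kappa<2$ close enough to $2$, we have $C<A$, and Lemma 2 gives the saving. □

### A.2 Witnesses and one level of branching

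*Proof of Lemma 1.* Fix a run of positive probability. Suppose it returns $k$ ones and has $J$ families containing a success.

Consider the policy whose first token forces failure with probability $1-\varepsilon$, and which otherwise decides the outcome by a fair coin at the last token. Its success probability is $\varepsilon/2$. Every retry keeps the first token and redraws the last. For $\varepsilon\le\frac12$, the run therefore has probability at least $c\,\varepsilon^J$ under this policy, where $c>0$ does not depend on $\varepsilon$.

By exactness, the returned string has probability at most $(\varepsilon/2)^k$. Letting $\varepsilon\to0$ gives $k\le J$. The argument for zeros is symmetric. There are countably many runs, so both bounds hold almost surely. □

**Consequences.** Let $N$ be the number of families, and put $\eta=n-\mathbb E[N]$. Let $D_z$ count the families that begin with outcome $z$ and contain the other outcome. The expected number of families that begin with a success is $\mu\,\mathbb E[N]$, and the expected number of returned ones is $n\mu$. Lemma 1, applied to ones and to zeros, gives

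$$
\mathbb E[D_0]\ge\mu\eta,\qquad \mathbb E[D_1]\ge\bar\mu\eta,\qquad \mathbb E[N]\ge n\max(\mu,\bar\mu).
\tag{9}
$$

Let $C_z$ be the expected cost of the retries made in families whose outcomes so far all equal $z$. The expected total cost is at least

$$
n-\eta+C_0+C_1 .
\tag{10}
$$

*Proof of Theorem 1. Sufficiency.* This is Proposition 1.

*Necessity.* Let $F_k=\mathbb E[U_m^k]$. After $k\ge1$ failures on one prefix, a retry succeeds with probability $h_k=1-F_{k+1}/F_k$. The Cauchy–Schwarz inequality gives $F_{k+1}^2\le F_kF_{k+2}$, so $h_k$ is nonincreasing, as in Proposition 3 of Anonymous (2027). Hence

$$
h_k\le h_1=\mu\,r(m)\le\mu\kappa\big(1-s(m)\big).
$$

Summing over the retries of a single-level sampler gives $\mathbb E[D_0]\le\mu\kappa C_0$. By symmetry, $\mathbb E[D_1]\le\bar\mu\kappa C_1$. Equation (9) then gives $\kappa C_0\ge\eta$ and $\kappa C_1\ge\eta$. If $\kappa\le2$, then $C_0+C_1\ge\eta$, and the bound (10) is at least $n$. □

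*Proof of Theorem 2.* Equation (5) is the third claim of Lemma 2 with $\theta=2\mu_*$.

For the lower bound, assume by symmetry that success is the rarer outcome, and write $r=r(m)$. Consider the expected numbers of retries in three kinds of family:

- $R_0$, in families with only failures;
- $R'$, in families consisting of one success;
- $R''$, in families with at least two successes and no failure.

We have $g_1=\bar\mu r$ and $g_k\le g_1/\gamma$ for $k\ge2$. Together with Equation (9), this gives

$$
R_0\ge\eta/r,\qquad R'+R''/\gamma\ge\eta/r .
$$

Each family has only one first retry, so $R'\le\mu(n-\eta)$. Put $\eta_*=n\mu r/(1+\mu r)$. Then $\eta/r-R'\ge(1+\mu r)(\eta-\eta_*)/r$. Since $R''\ge\gamma(\eta/r-R')_+$,

$$
R'+R''\ge\frac\eta r+(\gamma-1)\frac{1+\mu r}{r}(\eta-\eta_*)_+ .
$$

A retry costs $r/\kappa$, so the expected cost is at least

$$
n-\Big(1-\frac2\kappa\Big)\eta+\frac{(\gamma-1)(1+\mu r)}{\kappa}(\eta-\eta_*)_+ .
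$$

This function of $\eta$ decreases up to $\eta_*$, where it equals $nc_*$. If each family is retried at most once, then $R''=0$, which forces $\eta\le\eta_*$. Under Condition (6), the function is nondecreasing beyond $\eta_*$. In both cases the expected cost is at least $nc_*$. □

*Proof of Proposition 2.* The lower bound is the last inequality in Equation (9).

For sharpness, fix a design parameter $\mu_0\in(0,1)$ and an integer $b\ge2$. Let $p_0=\mu_0$ and $p_1=1-\mu_0$. A round takes a candidate with outcome $z$ and retries it $b-1$ times at $m$. If $j$ of the $b$ outcomes are successes, put $w_0(j)=p_0(b-j)$ and $w_1(j)=p_1j$. The round returns $1-z$ with probability $\min(w_0(j),w_1(j))/w_z(j)$.

Let $q_j=\binom bj\mathbb E[V_m^jU_m^{b-j}]$. The count $j$ has probability $q_j(b-j)/(b\bar\mu)$ given $z=0$, and $q_jj/(b\mu)$ given $z=1$. Lemma 2 therefore applies with $G=b^{-1}\sum_jq_j\min(w_0(j),w_1(j))$.

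Now let the last token alone decide the outcome, and take $m=T-1$ and $\mu_0=\mu$. Then $V_m=\mu$. As $b\to\infty$, the fraction $j/b$ tends to $\mu$ in probability, so $w_0(j)/w_1(j)\to1$ in probability and $A\to1$. For fixed $b$, the cost $C=(b-1)/T$ tends to zero as $T\to\infty$. Since $\theta=\mu_*/(1-\mu_*)$, the limit in Lemma 2 can be made arbitrarily close to $1/(1+\theta)=1-\mu_*$. □

### A.3 Trees

A *preset search* starts with one fresh candidate and makes a fixed sequence of retries, the $j$th at position $m_j$ of a specified earlier candidate. Let $f_k$ be the probability that the first $k$ retries all fail, given that the fresh candidate failed. Define

$$
\delta_j=\mu\,r(m_j),\qquad u_k=1-\max_{j\le k}\delta_j,\qquad x_k=\sum_{j\le k}\delta_j-\max_{j\le k}\delta_j,\qquad \ell_k=u_ke^{-x_k/u_k},
$$

with $f_0=u_0=\ell_0=1$ and $x_0=0$. Note that $u_k\ge\bar\mu>0$.

**Lemma 3** (failure of a tree). *Every preset search satisfies $f_k\ge\ell_k$.*

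*Proof.* Let $k\ge1$. For $u\in[0,1]$ and $x\ge0$, define

$$
B(u,x)=\sup_{\lambda\ge0}e^{-\lambda}\big(u-x+\lambda u^2\big).
$$

*Step 1: properties of $B$.* As a supremum of convex functions, $B$ is convex. Also $B(u,0)=u$ and $B(0,x)=0$. For $u>0$, the choice $\lambda=x/u^2$ gives $B(u,x)\ge ue^{-x/u^2}$. With $\xi=(x+x')/u^2$, the inequality $1+t\le e^t$ now gives

$$
B\big(u,\,x+x'+u(1-u)\big)=u^2\sup_{\lambda\ge0}e^{-\lambda}(1+\lambda-\xi)\le u^2e^{-\xi}\le B(u,x)\,B(u,x').
\tag{11}
$$

The inequality between the two ends also holds at $u=0$.

*Step 2: induction over the tree.* Arrange the $k+1$ candidates as the leaves of a binary tree in which retry $j$ adds a fork at depth $m_j$. Forks that coincide are joined by edges of length zero.

Consider a subtree growing from a prefix $h$. Let $u$ be the failure probability of one continuation of $h$. Let $x$ be the conditional expectation, given $h$, of the sum of $V(1-V)$ over the forks of the subtree. We claim that, given $h$, all its leaves fail with probability at least $B(u,x)$.

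- At a leaf, $x=0$ and the claim is an equality.
- Along an edge, the pair $(u,x)$ at the top is the conditional expectation of the pair at the bottom. Jensen's inequality carries the claim upward.
- At a fork, the two branches are independent given the prefix, and the fork adds $u(1-u)$ to the sum. Equation (11) applies.

*Step 3: the first fork.* All leaves descend from one fork at depth $m_*=\min_{j\le k}m_j$. The prefix at every fork has the law of a sampled prefix. By Equation (2), the expected sum over all forks is therefore $\bar\mu\sum_{j\le k}\delta_j=\bar\mu(x_k+1-u_k)$. Since $\rho$ is nondecreasing, $\mathbb E[U_{m_*}^2]=\bar\mu u_k$.

Averaging the claim over the prefix at $m_*$ gives, for every $\lambda\ge0$,

$$
f_k\ge e^{-\lambda}\big(u_k-x_k+\lambda u_k\big).
\tag{12}
$$

Take $\lambda=x_k/u_k$. □

Let $\psi(u)=1-u+u^2$ for $u\ge\frac12$, and $\psi(u)=\frac34$ for $u\le\frac12$. This function is nondecreasing and satisfies $u\le\psi(u)\le1-u+u^2$.

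**Lemma 4** (cost of a search). *Every preset search satisfies*

$$
\sum_{j=1}^kf_{j-1}\delta_j\ge\psi(\bar\mu)\,(1-f_k).
$$

*Proof.* We show by induction that

$$
\Phi_k:=\sum_{j=1}^k\ell_{j-1}\delta_j+u_k\ell_k\ge\psi(u_k).
\tag{13}
$$

Both sides equal $1$ at $k=0$. Consider a step of size $\delta$ from $(u,x,\ell)$ to $(u',x',\ell')$. It changes $\Phi$ by $\Delta=\ell\delta+u'\ell'-u\ell$, and we need $\Delta\ge\psi(u')-\psi(u)$.

*Case 1: $\delta\le1-u$.* Here $u'=u$ and $\ell'=\ell e^{-\delta/u}$, so $\Delta=u\ell(\delta/u+e^{-\delta/u}-1)\ge0$.

*Case 2: $\delta>1-u$.* Here $u'=1-\delta<u$ and $x'=x+1-u$, and $\Delta=u'\ell'-(u+u'-1)\ell$. If $u+u'\le1$, then $\Delta\ge0\ge\psi(u')-\psi(u)$. Otherwise $u>\frac12$, and

$$
0<u+u'-1\le u'e^{-(1-u)/u'},\qquad u'-u+\ell\le u'e^{-x/u'} .
$$

The first bound is $1-t\le e^{-t}$. The second holds because $u(1-e^{-x/u})=\int_0^xe^{-t/u}\,dt$ is nondecreasing in $u$. Together they give $(u+u'-1)(u'-u+\ell)\le u'\ell'$. Hence

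$$
\Delta\ge(u+u'-1)(u'-u)=(1-u'+u'^2)-(1-u+u^2)\ge\psi(u')-\psi(u).
$$

This proves Equation (13). Combining it with Lemma 3 and $\bar\mu\le u_k\le\psi(u_k)$, we obtain

$$
\sum_{j=1}^kf_{j-1}\delta_j\ge\psi(u_k)-u_k\ell_k\ge\psi(u_k)(1-\ell_k)\ge\psi(\bar\mu)(1-f_k).\qquad\square
$$

*Proof of Theorem 3.* Fix an index $i$. Condition on the sampler's randomness and on the sources of all families other than the $i$th. This determines whether the $i$th family is started. It also determines the finite or infinite sequence of retries that this family receives as long as all its outcomes are failures. That sequence is a preset search.

Given that the family begins with a failure, the expected cost of this search up to its first success is $\sum_jf_{j-1}(1-s(m_j))$. We have $\delta_j\le\mu\kappa(1-s(m_j))$. By Lemma 4, letting $k\to\infty$ if necessary, $\mu\kappa$ times this cost is at least $\psi(\bar\mu)$ times the probability that the search finds a success.

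Averaging over the conditioning and summing over $i$ gives

$$
\mu\kappa\,C_0\ge\psi(\bar\mu)\,\mathbb E[D_0]\ge\psi(\bar\mu)\,\mu\eta,
$$

where the last step is Equation (9). Exchanging the two outcomes gives $\kappa C_1\ge\psi(\mu)\,\eta$. Thus

$$
\kappa(C_0+C_1)\ge\big(\psi(\mu)+\psi(\bar\mu)\big)\eta=\big(\tfrac74-\mu\bar\mu\big)\eta .
$$

Under Condition (7), it follows that $C_0+C_1\ge\eta$, so the bound (10) is at least $n$. The last assertion of the theorem uses $\mu\bar\mu\le\frac14$. □

### A.4 Several answers

*Proof of Proposition 4. Necessity.* Let $\mu_a$ be the probability of answer $a$. Repeat the proof of Lemma 1 with a first token that forces $a$ with probability $1-\varepsilon$, and a last token that otherwise picks a uniform answer. It shows that the number of returned answers other than $a$ is at most the number of families containing such an answer. In particular, $\mathbb E[N]\ge n(1-\mu_a)$, which bounds the fraction saved.

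We may therefore assume that every $\mu_a$ is positive. In a family whose answers all equal $a$, a retry changes the answer with probability at most $1-\mu_a$, by the bound on $h_k$ in the proof of Theorem 1. As in Equation (9), the expected number of such changes is at least $(1-\mu_a)\eta$. These families thus receive at least $\eta$ retries in expectation.

The $K$ classes of retries are disjoint, so the expected cost is at least $n-\eta+K(1-s(m))\eta_+$. This is at least $n$ when $s(m)\le1-1/K$.

*Sufficiency.* Keep one pile per answer. While any pile is empty, draw a fresh candidate, return its answer and store it. Otherwise remove one candidate from each pile and retry it. Let $\varphi(a)$ be the new answer obtained from pile $a$.

- If $\varphi$ is constant, return its value.
- If not, draw a fresh candidate with answer $Y$, return $\varphi(Y)$, and discard that candidate.

In either case, the returned answer can be written as $\varphi(Y)$ for an independent $Y$ with the policy's answer law. A retry of a fresh candidate has the law of a fresh candidate, so $\varphi(Y)$ also has that answer law, given the history before the step. The sampler is therefore exact.

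Such a step returns one answer at expected cost $K(1-s(m))+1-\Pr(\varphi\text{ is constant})$. If the last token alone decides the answer, then $\Pr(\varphi\text{ is constant})=\sum_a\mu_a^K$. When $K(1-s(m))<1$, choose all $\mu_a$ positive, with one so close to $1$ that this sum exceeds $K(1-s(m))$. The step then costs less than $1$ in expectation, and it occurs with positive probability for $n\ge K+1$. □

## B Related Work

**Shared prefixes and effective sample size.** The closest work is Anonymous (2027), from which we take the generation model, the profiles $\rho$ and $s$, and the monotonicity of retry success at one position. Their criteria concern the coverage of preset single-level allocations, the cost of reaching a first success, and the variance of a mean. The design effect of Kish (1965), applied to repeated language-model sampling by Bay & Yearick (2026), converts a correlated sample into an equivalent sample size by matching a variance. We require the entire joint law of the outcomes to match. Iwase et al. (2026) regenerate answers from prefixes and use their consistency to weight votes. The flip sampler uses the disagreements of the same operation to produce new samples.

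**Exact simulation.** Discarding trials so that an unknown factor cancels goes back to von Neumann (1951), and Keane & O'Brien (1994) characterize which functions of an unknown bias can be simulated. Step 2 of the flip sampler is an instance of the two-coin algorithm (Gonçalves et al., 2017), also called the Bernoulli race (Dughmi et al., 2017).

A retry is also one step of a reversible Markov chain on outcomes. Asmussen et al. (1992) and Lovász & Winkler (1995) study exact stationary sampling from unknown chains. The construction in Proposition 4 is one step of coupling from the past (Propp & Wilson, 1996). The acceptance rule in Proposition 2 is of the Metropolis type that Bennett (1976) uses to compare two ensembles. These devices are not new. Our contribution is their application to stored candidates whose outcomes have already been returned, together with the lower bounds that decide when this saves tokens.

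Mendo (2016) bounds the cost of a Bernoulli factory by treating its output as a sequential estimator, whereas Lemma 1 constrains every run. Sample amplification (Axelrod et al., 2020) enlarges a dataset with no further queries, at the price of a nonzero error in distribution.

**Failure probabilities on trees.** Pemantle & Peres (1994) compare trees through their level sizes. Their results imply that a tree with $k$ leaves fails with probability at least $(1-\mu)^k$, a bound that does not depend on how late the forks occur. The case $\lambda=0$ of Equation (12) is the spanning-tree inequality of Hunter (1976) and Worsley (1982), which becomes vacuous once $\sum_j\delta_j\ge1$. Lemma 3 uses the same pairwise information and remains positive for trees of every size.
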